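# Randomization beats the square-root bound on Newton systems for linear and low-dimensional circular cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-step interior-point methods solve $O(\sqrt n)$ Newton systems to halve the duality gap of a linear problem with $n$ variables. We show that the exponent $1/2$ is not optimal when the constraints are accessed through Newton systems and all other computation is free. From a well-centered feasible pair, a randomized method halves the gap with $O(n^{1/2-c})$ systems in expectation on every instance, where $c=1/60000$. For $N$ circular cones of bounded dimension, a central starting pair and polynomially small relative accuracy, $N^{1/2-c}$ systems with block-diagonal weights suffice, up to logarithmic factors. The proof is nonconstructive and gives no bound on running time.

**Keywords:** circular cone, interior-point methods, linear optimization, oracle complexity, randomized algorithms

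## 1. Introduction

A few years after Karmarkar's paper [9], Renegar [19] solved linear optimization (LO) problems with $O(\sqrt n\log(1/\varepsilon))$ Newton systems. Nesterov and Todd (NT) [16] extended this bound to symmetric cones, and Roos, Terlaky and Vial [20] obtained it for LO with full Newton steps. Much later work has looked for better search directions. Darvay and Takács [5] derived new ones by transforming the centering equation. Kheirfam [11] carried their technique to circular cone optimization (CCO) over $N$ cones and again obtained a square root, $O(\sqrt N\log(1/\varepsilon))$.

These methods share one pattern: choose weights and a right-hand side, solve a Newton system, and use the answer to choose the next system. We ask whether any rule for these choices can lower the exponent $1/2$.

Lower bounds are known for particular rules. Todd and Ye [22] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods. Deza et al. [7] and Mut and Terlaky [14] showed that the square root is essentially tight for certain path-following methods. In the other direction, Lee and Sidford [12] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors, and smaller exponents are known for flow problems [10, 13]. The preprint [25] uses logarithmically many iterations, but each solves a nonlinear fixed-point equation. We know of no earlier bound of the form $n^{1/2-c}$ on the number of linear systems for general LO.

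We prove such a bound, with $c=1/60000$. Let $g_0$ be the initial duality gap.

- For LO, given a strictly feasible pair whose products $x_is_i$ agree within a factor 4, an expected $O(n^{1/2-c}\log(g_0/\varepsilon))$ Newton systems suffice (Theorem 1).
- For CCO with cones of dimension at most $n_{\max}$, given a pair on the central path, an expected $O((n_{\max}N\ell)^{1/2-c}\ell)$ systems with block-diagonal weights suffice, where $\ell=\log(Ng_0/\varepsilon)$ (Theorem 2).

Both bounds hold for every instance, and the expectation is over the method's own random choices. They are oracle bounds in the sense of Nemirovski and Yudin [15]: the method sees the constraints only through Newton systems, and its other work is not counted. For three-dimensional friction cones and $g_0/\varepsilon$ polynomial in $N$, the second bound lowers the exponent of [11] in this model.

The proof puts a prior on the instance, studies the posterior mean of the next center, and removes the prior by a minimax argument. This route goes back to Yao [24] and was used for bandit optimization in [4]. We also borrow random estimates of leverage scores [21], sketches of Newton steps [3], conditioning on a random number of observations [18], reuse of a sample through a description-length bound [8], and the online ridge recursion of [1]. The main new step is Lemma 7, which shows that the posterior mean cannot keep moving as slowly as the square-root analysis allows.

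Section 2 defines the model. Section 3 describes the method, Section 4 analyzes it, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. The unit vectors are $e_i$. The submatrix of $X$ with rows in $R$ is $X_R$, and $X_{R,S}$ also restricts the columns to $S$. Products and quotients of vectors are componentwise, and $X/w$ divides row $i$ by $w_i$. The symbol $\lesssim$ hides a factor $C(\log n)^C$ with $C$ absolute. We often use

$$\|XX'\|_*\le\sum_i\|Xe_i\|\,\|e_i^TX'\|\le\|X\|_F\|X'\|_F,\qquad \|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F,\qquad \operatorname{tr}(V^TX)\le\|V\|\,\|X\|_* .$$

## 2. CCO and the Newton oracle

The circular cone of angle $\theta\in(0,\pi/2)$ is $\{(x_0;\bar x):x_0\ge\cot\theta\,\|\bar x\|\}$. Multiplying $\bar x$ by $\cot\theta$ turns it into the second-order cone, and turns the circular inner product of [11] into the Euclidean one. We make this substitution in every block and denote the product of the $N$ cones by $\mathcal Q$.

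Let $L$ be the null space of the constraint matrix, and let $(x^0,s^0)$ be strictly feasible. The task is to find

$$x\in(x^0+L)\cap\mathcal Q,\qquad s\in(s^0+L^\perp)\cap\mathcal Q,\qquad x^Ts\le\varepsilon. \tag{1}$$

LO is the case $\mathcal Q=\mathbb R^n_+$.

A method knows $\mathcal Q$, $x^0$ and $s^0$, but not $L$. In one *call* it chooses a vector $g$ and a positive definite matrix $H$ with one diagonal block per cone. It receives the solution of

$$\Delta x\in L,\qquad \Delta s\in L^\perp,\qquad H\Delta x+\Delta s=g. \tag{2}$$

Equivalently, $\Delta x$ minimizes $\frac12\Delta x^TH\Delta x-g^T\Delta x$ over $L$. Each right-hand side counts as a separate call. An iteration of [11] is one call, whichever transformation of the centering equation is used. For LO the matrix $H$ is diagonal, and (2) is the usual primal–dual Newton system.

We treat LO until Theorem 2.

## 3. A randomized method

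### 3.1. Central path

A *phase* starts from a feasible pair with all products in $[\mu,4\mu]$ and ends at one with all products in $[15\mu/16,\mu]$. The next phase can then start with $\mu/2$.

After a diagonal scaling, $\mu=1$ and the starting pair is $(v,v)$ with $1\le v_i\le2$. From now on $(x,s)$ denotes the center of the phase: the unique positive pair with $x\in v+L$, $s\in v+L^\perp$ and $x_is_i=1$ for all $i$. Orthogonality gives

$$\textstyle\sum_i(x_i+s_i)\le v^T(x+s)=n+\|v\|^2\le5n. \tag{3}$$

We measure a guess $\hat x>0$, which need not be feasible, by

$$D(\hat x)=\sum_i\Big(\frac{x_i}{\hat x_i}+\frac{\hat x_i}{x_i}-2\Big).$$

This divergence and the logarithmic Newton step below appear in Permenter [17].

**Lemma 1.** *Given $\hat x>0$, the phase can be completed with at most $23\sqrt{D(\hat x)}+2$ calls.*

*Proof.* Put $\hat s=1/\hat x$. For $t\in[0,1]$, the affine spaces $(1-t)\hat x+tv+L$ and $(1-t)\hat s+tv+L^\perp$ contain positive vectors. They therefore have a center $(x_t,s_t)$ with $x_ts_t=1$, which moves smoothly from $(\hat x,\hat s)$ to $(x,s)$. Integrating

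$$(\dot x_t-(x-\hat x))^T(\dot s_t-(s-\hat s))=0$$

gives $\int_0^1\|\dot x_t/x_t\|^2dt=-(x-\hat x)^T(s-\hat s)=D(\hat x)$. So the curve $\log x_t$ has length at most $\sqrt{D(\hat x)}$.

For $z>0$, let $d(t)$ be the vector for which $z(1+d)$ and $(1-d)/z$ lie in the two affine spaces. It is affine in $t$, so two calls determine it. Let $\delta(t)=\log(x_t/z)$. Orthogonality gives $\|\sinh\delta-d\|=\|\cosh\delta-1\|$, and hence

$$\|\delta-d\|\le0.6\|\delta\|^2\quad\text{whenever }\|\delta\|\le1/2.$$

Suppose $\|\delta(t)\|\le0.1$, as is the case for $t=0$ and $z=\hat x$. Advance to the largest $t'\le1$ such that $\|d\|\le1/4$ on $[t,t']$. By continuity, $\|\delta\|<0.31$ on this interval.

If $t'=1$, return $z(1+d)$ and $(1-d)/z$, whose products lie in $[15/16,1]$. Otherwise $\|\delta(t')\|\ge0.19$, so we have covered a length of at least $0.09$. Replacing $z$ by $z\exp d(t')$ restores $\|\delta(t')\|\le0.1$, and we repeat. $\square$

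It remains to find, with few calls, a guess whose divergence is polynomially smaller than $n$. We assume that $n$ is large and fix

$$T=\sqrt n,\qquad K=n^{1/30000},$$
$$\alpha=K^{-21},\quad\beta=K^{-28},\quad\lambda=K^{-42},\quad\eta=K^{-65},\quad h=K^{-130},\quad\delta=K^{-352},\quad p=K^{-1620},$$
$$\tau=TK^{-600},\quad k=\tau K^{264},\quad q_1=\tau K^{400},\quad q_2=K^{810},\quad b=TK^{954},\quad r=K^{2000}.$$

The numbers in the last line are rounded up. We have not optimized any exponent.

### 3.2. Posterior means

Until Lemma 9, $L$ is drawn from an arbitrary known Borel distribution. Put

$$u=(x;s)/T,\qquad u^0=(v;v)/T,\qquad\mathcal L=L\times L^\perp.$$

Let $J$ swap the two halves of $\mathbb R^{2n}$, and let $i^*$ be the index exchanged with $i$. Then $u-u^0\in\mathcal L$ and $J\mathcal L=\mathcal L^\perp$. By (3),

$$\|u\|_1\le5T,\qquad\|u-u^0\|_1\le9T,\qquad u_i\ge1/(5nT). \tag{4}$$

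For $w>0$ with $w_iw_{i^*}=1$, let $P^w$ be the orthogonal projection onto $(\mathcal L/w)^\perp=J(\mathcal L/w)$. We write $P$ when $w=1$. A *query* applies some $P^w$ to a vector and costs two calls.

A quantity is *known* if it is determined by the random choices and answers so far. Let $\bar u=(\bar x;\bar s)/T$ be the current posterior mean of $u$, and define

$$\gamma=\tfrac12(\bar u-u^0)^TJ(\bar u-u^0)=\bar x^T\bar s/n-1.$$

The second equality follows by averaging $(x-v)^T(s-v)=0$. The posterior mean of $D(\bar x)$ is exactly $n\gamma$, so our aim is to reach $\gamma\le K^{-2}$.

We will repeatedly use the fact that a known vector of $\mathcal L^\perp$ is orthogonal to $\bar u-u^0$. The same holds after scaling.

**Lemma 2.** *Write $f=(\bar u-u^0)/w=f'+f''$, where $f'$ and $P^wf'$ are known, and let $y=P^wf$. Then, almost surely,*

$$y\perp P^wf',\qquad\|y\|\le\|f''\|,\qquad\gamma=y^TJf''.$$

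*Proof.* The vectors $P^wf'$ and $J(f'-P^wf')$ are known and lie in $(\mathcal L/w)^\perp$. They are orthogonal to $f$, and hence to $y$. This proves the first claim and gives $\|y\|^2=y^Tf''$.

The form defined by $J$ vanishes on $\mathcal L/w$ and on its orthogonal complement. Thus $\gamma=y^TJf$ and $y^TJf'=y^TJ(f'-P^wf')=0$. $\square$

We measure progress by $\psi(y,y')=y'\log(y'/y)-y'+y$. It satisfies

$$\psi(y,y')\ge\frac{(y'-y)^2}{2\max(y,y')},\qquad\text{and}\qquad\psi(y,y')\ge y'/3\ \text{ if }y'\ge4y. \tag{5}$$

A step that changes the mean from $\bar u$ to $\bar u'$ has *gain* $\sum_i\omega_i\psi(\bar u_i,\bar u_i')$, with weights $\omega_i\ge1$ fixed below. Since the mean is a martingale, expected gains add up to the expected increase of $\sum_i\omega_i\bar u_i\log\bar u_i$.

A *basic step* queries $P(\bar u-u^0)$. It also queries $Pe_i$ for every $i$ with $\bar u_i\ge K$, unless this column was queried before. Let $\Delta^\circ$ be the change of the mean, with the entries where $\bar u_i\ge K$ set to zero. By Lemma 2 and (5), the new values $\bar u'$ and $\gamma'$ satisfy

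$$\|P(\bar u'-u^0)\|\le\|\Delta^\circ\|,\qquad\gamma'\le\|\Delta^\circ\|^2,\qquad\|\Delta^\circ\|\le\max(K,\,4\cdot\text{gain}). \tag{6}$$

This remains true if the step includes further queries.

### 3.3. Search directions

**The sketch.** Draw an integer $l$ uniformly from $[q_1,T/K]$, and query $P$ on $l+q_1$ independent standard Gaussian vectors. Let $\hat P_j$ be the posterior mean of $P$ after the first $j$ of them. Put

$$\hat P=\hat P_l,\qquad B=\{i:\|(\hat P_{l+q_1}-\hat P)e_i\|>\eta\}.$$

Set $\omega_i=1/\eta$ for $i\in B$, and $\omega_i=1$ otherwise. The sketch is made only once.

**Extension operators.** Call a set $F$ of coordinates *admissible* if $|F|\le5T/p$. It partitions the coordinates into

$$Z=\{i:i^*\in F\},\qquad O=F\setminus Z,\qquad I=\text{the rest}.$$

For $f\in\mathbb R^I$, let $Yf$ minimize $y^T\hat Py+\alpha^2\|y_O\|^2$ subject to $y_I=f$ and $y_Z=0$. Write the minimum as $f^TMf$. It is at most $\|f\|^2$, so $\|Y\|\le2K^{21}$. The optimality condition $(\hat PYf)_O=-\alpha^2(Yf)_O$ gives

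$$(Yf)^T\hat P(f+f')=f^TMf-\alpha^2(Yf)_O^Tf'\qquad(f\in\mathbb R^I,\ f'\in\mathbb R^O). \tag{7}$$

Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $\beta$, and put $U=Y\Pi$. Note that $Y$ and $U$ depend only on $\hat P$ and $F$.

**A probe.** Let $a$ be the current mean, and use the admissible set $F=\{i:a_i\ge p\}$. Put $\Omega=\operatorname{diag}(a_i+a_{i^*})$. Define

$$w_i=K^7\sqrt{1+a_i/h},\qquad w_{i^*}=1/w_i\qquad(i\in O),$$

and set the other entries of $w$ to 1.

Query $Pg$ and $P\Omega^{1/2}g$ for $O(\log n)$ fresh Gaussian vectors $g$. For every $i\in I$, averaging squared inner products estimates the four numbers

$$\|PUe_i\|^2,\qquad\|\Omega^{1/2}PUe_i\|^2,\qquad\|\Omega^{1/2}PYe_i\|^2,\qquad\|\Omega^{1/2}\hat PYe_i\|^2. \tag{8}$$

With probability at least $1-n^{-20}$, all estimates are correct within a factor 2. Let $G\subseteq I$ consist of the indices whose first estimate is at most $4\beta$ and whose other three are at most $\delta/2$.

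**A window.** A window follows a probe and has steps $t=0,\dots,\tau-1$. Let $\bar u_t$ and $\gamma_t$ be the values after $t$ steps, and put

$$\Delta_t=\bar u_{t+1}-\bar u_t,\qquad z_t=P(\bar u_t-u^0),\qquad y_t=P^w\big((\bar u_t-u^0)/w\big).$$

Step $t$ is a basic step that also queries $y_t$ and $PY\xi_t$. We now define $\xi_t$.

Call $t$ *regular* if $1\le t<\tau$ and $\|\Delta^\circ_{t-1}\|\le K^2$. For regular $t$ put

$$m_t=\big(Y^T(z_t-(P-\hat P)\Delta^\circ_{t-1})\big)_G, \tag{9}$$

and otherwise put $m_t=0$. This vector is known before step $t$, because

$$z_t-P\Delta^\circ_{t-1}=z_{t-1}+P(\Delta_{t-1}-\Delta^\circ_{t-1}).$$

By (6), $\|m_t\|\le4K^{23}$. Hence the increasing sets

$$R_t=\Big\{i\in G:\sum_{j\le t}m_{j,i}^2>K^{-216}\Big\}$$

have at most $16\tau K^{262}\le k$ elements. Let $\tilde m_t$ be $m_t$ with its entries outside $R_t$ set to zero, and define

$$A_t=\lambda^2\,\mathrm{Id}+\sum_{j\le t}\tilde m_j\tilde m_j^T,\qquad\xi_t=\lambda A_t^{-1}\tilde m_t. \tag{10}$$

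### 3.4. The generic algorithm

> 1. Make the sketch. Condition the posterior on properties (a)–(d) of Lemma 3 below. Give up if they have posterior probability zero.
> 2. Repeat the following until $\gamma\le K^{-2}$ has occurred.
>    - If $\gamma>K^4$, take a basic step.
>    - Otherwise compute the expected gain of a probe, and make the probe. If that expected gain was less than $K$, follow it with a window.
> 3. Return $\bar x$ from the first moment at which $\gamma\le K^{-2}$.

*Figure 1: Finding a guess under a given prior.*

The total expected gain will be $\lesssim T$. A gain of order 1 per query would reproduce the square-root bound. We show that the algorithm gains at least order $K$ per query on average.

## 4. Analysis of the algorithm

The set $F$ depends on the sketch, so the sketch must be accurate for all admissible sets at once.

**Lemma 3.** *With probability $1-o(1)$, uniformly in the prior, the following hold.*

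*(a) Every entry of $P-\hat P$ is at most $K^{-7000}$ in absolute value.*

*(b) $\|u_B\|_1\le\eta T$.*

*(c) For every admissible $F$, and all sets $R\subseteq I$ and $S$ of size at most $k$, the matrix $(Y^T(P-\hat P_{l+q_1}))_{R,S}$ has fewer than $r$ singular values above $\eta\|Y\|$.*

*(d) For every admissible $F$, fewer than $b$ indices $i\in I$ have $\|PUe_i\|^2>2\beta$.*

*Proof.* After Gaussian vectors $g_1,\dots,g_q$ have been queried, the matrix $\tilde P=q^{-1}\sum_ig_ig_i^TP$ is known. If $\tilde P$ and a seminorm $|\cdot|$ are known after $j$ queries, Jensen's inequality gives

$$\mathbb E|P-\hat P_j|\le2\,\mathbb E|P-\tilde P|. \tag{11}$$

In each part we bound an expectation and then apply Markov's inequality.

(a) Form $\tilde P$ from the first $q_1$ vectors. By Bernstein's inequality and (11), the largest entry of $P-\hat P$ in absolute value has mean $\lesssim q_1^{-1/2}\le K^{-7400}$.

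(b) Fix a residue class of $j$ modulo $q_1$. Along it, $\hat P_je_i$ is a martingale whose values and increments have norm at most 1. After any stopping time, its expected remaining quadratic variation is at most 1. Its total quadratic variation therefore exceeds $3j'$ with probability at most $2^{-j'}$, and the maximum over $i$ has mean $\lesssim1$. Averaging over $l$ and using (4),

$$\mathbb E\sum_iu_i\|(\hat P_{l+q_1}-\hat P)e_i\|^2\lesssim T\cdot\frac{q_1K}{T}.$$

Thus $\mathbb E\|u_B\|_1\lesssim q_1K/\eta^2\lesssim TK^{-69}$.

(c) Form $\tilde P$ from the last $q_1$ vectors, which are independent of $(L,\hat P)$. Fix $F,R,S$, and take a subspace of dimension $2k$ containing $Ye_i$ for $i\in R$ and $Pe_j$ for $j\in S$. In an orthonormal basis of this subspace, the $q_1$ vectors form a Gaussian matrix with singular values $\sigma_i$.

Let $\chi$ be the Euclidean norm of the vector with entries $(|\sigma_i-\sqrt{q_1}|-3\sqrt k)_+$. It is a 1-Lipschitz function of the matrix. With probability at least $1-2\exp(-t^2/2)$, all $\sigma_i$ lie within $\sqrt{2k}+t$ of $\sqrt{q_1}$ [6]. So $\chi$ has median zero, and Gaussian concentration gives $\Pr(\chi>t)\le\exp(-t^2/2)$.

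The logarithm of the number of triples $(F,R,S)$ is $\lesssim T/p$, so $\mathbb E\max\chi^2\lesssim T/p$. Consider the average of the $r$ largest numbers $|\sigma_i^2/q_1-1|$. Its maximum over all triples has mean

$$\lesssim\sqrt{k/q_1}+\sqrt{T/(prq_1)}\lesssim K^{-68}.$$

Multiplied by $\|Y\|$, this average bounds the average of the $r$ largest singular values of $(Y^T(P-\tilde P))_{R,S}$. The latter average is a norm, so (11) applies.

(d) Form $\tilde P$ from the $q_2$ vectors following the first $l$. Use the seminorm

$$|X|=\max\ \frac1b\Big|\sum_{i\in I'}(Ue_i)^TXUe_i\Big|,$$

where the maximum is over admissible $F$ and subsets $I'\subseteq I$ of size $b$. For a fixed matrix $W$, the Hanson–Wright inequality [23] gives, with an absolute $c_0>0$,

$$\Pr\Big(\Big|q^{-1}\sum_ig_i^TWg_i-\operatorname{tr}W\Big|>t\Big)\le2\exp\Big(-c_0q\min\Big\{\frac{t^2}{\|W\|_F^2},\frac t{\|W\|}\Big\}\Big).$$

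Take $W=\sum_{i\in I'}PUe_i(Ue_i)^T$, which has norm at most $4K^{42}$ and rank at most $b$. A union bound yields

$$\mathbb E|P-\tilde P|\lesssim K^{42}\sqrt{T/(pq_2b)}\le K^{-30}.$$

Martingale orthogonality and averaging over $l$ give $\mathbb E\|\hat P_{l+q_2}-\hat P\|_F^2\lesssim nq_2K/T$. Hence

$$\mathbb E|\hat P_{l+q_2}-\hat P|\lesssim K^{42}\sqrt{Tq_2K/b}\lesssim K^{-29}.$$

By (11), $|P-\hat P|\le\beta$ with probability $1-o(1)$. Since $(Ue_i)^T\hat PUe_i\le\beta$, this proves (d). $\square$

In Lemmas 4–7 we consider a probe followed by a window. All expectations are conditional on the state just before the probe. Thus (a)–(d) hold almost surely, $\gamma\le K^4$ in that state, and the probe has expected gain less than $K$. We also assume that

$$\text{the window has expected gain at most }\tau K. \tag{12}$$

We may ignore failure of the estimates in the probe, since it has probability at most $n^{-20}$ and the quantities below are $O(n^{10})$.

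For $i\in G$, the first number in (8) is at most $8\beta$ and the others are at most $\delta$. Each of the last three sums over $i$ to at most $\|Y\|^2\operatorname{tr}\Omega\le40TK^{42}$. Together with (d), this gives

$$|I\setminus G|\lesssim b. \tag{13}$$

Let $\Delta$ be the matrix with columns $\Delta_0,\dots,\Delta_{\tau-1}$, and let $\rho_i$ be the norm of its row $i$. Put

$$\psi_i=\sum_t\psi(\bar u_{t,i},\bar u_{t+1,i}),\qquad\Psi=\sum_i\psi_i,\qquad S=\{i:\max_t\bar u_{t,i}>h+4a_i\}.$$

So $S$ consists of the coordinates that grow substantially. Split $\Delta$ by rows as $\Delta^1+\Delta^2+\Delta^3+\Delta^4$, keeping respectively the rows in

$$S\cap G,\qquad S\cap O,\qquad(I\setminus G)\cup Z,\qquad(G\cup O)\setminus S.$$

**Lemma 4.** *For $i\notin S$ we have $\rho_i^2\le2(h+4a_i)\psi_i$. Moreover:*

*(i) $\mathbb E\sum_{i\in S}\omega_i\rho_i\lesssim\tau K$ and $\mathbb E|S|\lesssim\tau K/h$.*

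*(ii) $\mathbb E\|\Delta^3/w\|_*\lesssim\tau K^{-66}$ and $\mathbb E\|\Delta^4/w\|_F^2\lesssim\tau K^{-129}$.*

*(iii) $\mathbb E\|(P-\hat P)\Delta\|_F^2\lesssim T^2K^{-3500}$.*

*Proof.* Let $u_i^+=\max_t\bar u_{t,i}$. By (5), $\rho_i^2\le2u_i^+\psi_i$. This gives the first assertion, and also $\rho_i\le u_i^++\psi_i$.

(i) For $y\ge4a_i$, stop when coordinate $i$ first reaches $y$. By (5), $y\Pr(u_i^+\ge y)\le3\,\mathbb E\psi(a_i,\bar u_{\tau,i})$. Summing over $O(\log n)$ dyadic values of $y$ gives

$$\mathbb E[u_i^+\mathbf 1_{i\in S}]\lesssim\mathbb E\psi(a_i,\bar u_{\tau,i}).$$

With weights $\omega_i$, the right-hand sides sum to the expected gain of the probe and the window, which is at most $K+\tau K$. Both claims follow.

(ii) By (4) and the maximal inequality, the mean of $u_i^++\psi_i$, given the outcome of the probe, is $\lesssim\bar u_{0,i}$. By (5), $\bar u_{0,i}\le4a_i+3\psi(a_i,\bar u_{0,i})$. Using (13) and $a_i<p$ on $I$,

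$$\mathbb E\sum_{i\in I\setminus G}\rho_i\lesssim pb+K\lesssim\tau K^{-66}.$$

On $I$ we have $w_i=1$. On $Z$ we have $1/w_i\le2K^7a_{i^*}/p$. Since $\sum_ia_ia_{i^*}\le2(K^4+1)$,

$$\mathbb E\sum_{i\in Z}\rho_i/w_i\lesssim K^{11}/p\le\tau K^{-66}.$$

This proves the first claim. For the second, the first assertion gives $\|\Delta^4/w\|_F^2\le10h\Psi$.

(iii) Let $u'$ and $P'$ belong to any subspace satisfying (a). Then $P'(u'-u^0)=0$, so (a) and (4) give

$$\|P(u'-u^0)\|^2=(u'-u^0)^T(P-P')(u'-u^0)\le162\,T^2K^{-7000}.$$

The same bound holds with $\hat P$ in place of $P$, because $\hat P^2\preceq\hat P$. By convexity, both $\|z_t\|$ and $\|\hat P(\bar u_t-u^0)\|$ are at most $13TK^{-3500}$.

Martingale orthogonality now bounds $\mathbb E\|\hat P\Delta\|_F^2$. Also, (6) and (12) give $\mathbb E\sum_t\|z_t\|\lesssim T$. Therefore

$$\mathbb E\|P\Delta\|_F^2\le4\,\mathbb E\sum_t\|z_t\|^2\lesssim T^2K^{-3500}.\qquad\square$$

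The next lemma says that $\hat P$ predicts how $P$ acts on the movement of the mean, when this is tested on at most $k$ good columns of $Y$. Let $\Delta^{\rm reg}$ have column $\Delta^\circ_{t-1}$ for regular $t$, and zero columns elsewhere.

**Lemma 5.** *Let $X$ be any of $Y^T(P-\hat P)\Delta$, $\ Y^T(P-\hat P)\Delta^{\rm reg}$ and $Y^T\hat P\Delta^4$. Then*

$$\mathbb E\max_{R\subseteq G,\ |R|\le k}\|X_R\|_*\lesssim\tau K^{-43}.$$

*Proof.* Let $\Xi$ be $\Delta$ or $\Delta^{\rm reg}$, and fix $R$. Row $i$ of $\Xi$ has norm at most $\rho_i$. We bound the contributions of the rows of $\Xi$ in four groups, and none of the bounds depends on $R$.

*Rows outside $S$ with $a_i\le h$.* Their squared norms sum to at most $10h\Psi$. They contribute at most $\|Y\|\sqrt{10\tau h\Psi}$, which has mean $\lesssim\tau K^{-43}$.

*Rows outside $S$ with $a_i>h$.* After multiplication by $\Omega^{-1/2}$, their squared norms sum to at most $10\Psi$. For $i\in G$ we have $\|\Omega^{1/2}(P-\hat P)Ye_i\|\le2\sqrt\delta$. So they contribute at most $2\sqrt{10k\delta\Psi}$, which also has mean $\lesssim\tau K^{-43}$.

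The same two estimates prove the claim for $Y^T\hat P\Delta^4$.

*Rows in $S$, multiplied by $\hat P_{l+q_1}-\hat P$.* Column $i$ of this matrix has norm at most $\eta\omega_i$. The contribution is at most $\|Y\|\eta\sum_{i\in S}\omega_i\rho_i$, which has mean $\lesssim\tau K^{-43}$ by Lemma 4(i).

*Rows in $S$, multiplied by $P-\hat P_{l+q_1}$.* Cut $S$ into at most $1+|S|/k$ sets of size at most $k$. For each, take the $r$ leading left singular vectors of the matrix in (c). Let $V$ be the orthogonal projection onto their combined span. After multiplication by $\mathrm{Id}-V$, this group contributes at most $\|Y\|\eta\sum_{i\in S}\rho_i$.

Together these estimates bound $\|(\mathrm{Id}-V)X_R\|_*$. For the remainder we do not split $\Xi$:

$$\|VX_R\|_*\le\sqrt{r(1+|S|/k)}\;\|Y\|\,\|(P-\hat P)\Xi\|_F.$$

Apply the Cauchy–Schwarz inequality, using Lemma 4(iii) for $\Delta$ and $\|\Delta^{\rm reg}\|_F\le K^2\sqrt\tau$ for $\Delta^{\rm reg}$. The mean is $\lesssim K^{1021}\cdot TK^{-1750}\le\tau K^{-43}$. $\square$

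For a random matrix $X$, write $X\prec\epsilon$ if the expected number of its singular values above $\epsilon$ is $\lesssim\tau/K$. This holds if

$$\mathbb E\|X\|_*\lesssim\tau\epsilon/K\qquad\text{or}\qquad\mathbb E\|X\|_F^2\lesssim\tau\epsilon^2/K.$$

If $X\prec\epsilon$ and $X'\prec\epsilon'$, then $X+X'\prec\epsilon+\epsilon'$. The relation survives changing an expected $O(\tau/K)$ columns.

By Lemma 4(i), $\Pr(|S|>k)\lesssim1/K$. So each matrix of Lemma 5 satisfies $X_{S\cap G}\prec\lambda$.

**Lemma 6.** *We have $\big(Y^T\hat P(\Delta^1+\Delta^2)\big)_{S\cap G}\prec K^{-40}$.*

*Proof.* The Sherman–Morrison formula gives $\xi_t\xi_t^T\preceq\lambda^2(A_{t-1}^{-1}-A_t^{-1})$. So the matrix with columns $\xi_t$ has norm at most 1. Its nonzero rows lie in $R_{\tau-1}$.

Let $\sigma_j$ be the singular values of the matrix $(\tilde m_t)_t$. Since $A_t\preceq A_{\tau-1}$ and $\xi_t$ is supported on $R_t$,

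$$\sum_t\xi_t^Tm_t=\lambda\sum_t\tilde m_t^TA_t^{-1}\tilde m_t\ge\lambda\sum_j\frac{\sigma_j^2}{\lambda^2+\sigma_j^2}. \tag{14}$$

After step $t$, the vector $PY\xi_t\in\mathcal L^\perp$ is known, so $(Y\xi_t)^Tz_{t+1}=0$. Hence $(Y\xi_t)^Tz_t=-(Y\xi_t)^TP\Delta_t$. Let $\mathbb E_t$ denote the expectation given the state before step $t$. Then $\mathbb E_t[\hat P\Delta_t]=0$, and for regular $t$ definition (9) gives

$$\xi_t^Tm_t=-\mathbb E_t\big[\xi_t^TY^T(P-\hat P)(\Delta_t+\Delta^\circ_{t-1})\big].$$

For other $t$ we have $\xi_t=0$. By Lemma 5, the left side of (14) has mean $\lesssim\tau K^{-43}=\tau\lambda/K$. Therefore $(\tilde m_t)_t\prec\lambda$.

By the definition of $R_t$, every row of $(m_t-\tilde m_t)_t$ has squared norm at most $K^{-216}$. The rows in $S\cap G$ thus have expected total squared norm $\lesssim\tau K^{-85}=\tau\lambda^2/K$.

By (6) and (12), the expected number of irregular indices is $O(\tau/K)$. Combining these facts with (9) and Lemma 5, we get

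$$\big((Y^Tz_t)_{S\cap G}\big)_{0\le t\le\tau}\prec3\lambda.$$

Since $P\Delta_t=z_{t+1}-z_t$, it follows that $(Y^TP\Delta)_{S\cap G}\prec6\lambda$. Finally,

$$Y^T\hat P(\Delta^1+\Delta^2)=Y^TP\Delta-Y^T(P-\hat P)\Delta-Y^T\hat P\Delta^3-Y^T\hat P\Delta^4.$$

On the rows $S\cap G$, each of the last three terms is $\prec\lambda$. For two of them this is Lemma 5. For the term with $\Delta^3$, use Lemma 4(ii) and the fact that $w_i\le1$ on its rows. The total is $9\lambda\le K^{-40}$. $\square$

We now combine two opposing facts. Lemma 6 implies that most combinations of the increments lie close to $\mathcal L$ after scaling by $w$. Lemma 2 implies that many of them lie far from $\mathcal L$ as long as $\gamma$ is large.

**Lemma 7.** *Under (12), with probability greater than $1/2$ some $\gamma_t$ with $t\le\tau$ is at most $K^{-2}$.*

*Proof.* We have $w_j^{-2}\le K^{14}(1+a_{j^*}/h)$ for all $j$. So, for $i\in G$,

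$$\|(PUe_i)/w\|^2\le K^{14}(8\beta+\delta/h)\le9K^{-14}.$$

By Lemma 4(i), $\mathbb E\|(PU\Delta^1)/w\|_*\lesssim\tau K^{-6}$. With Lemmas 4 and 6, this gives

$$\begin{gathered}\Delta^1\prec K^2,\qquad\Delta^2\prec K^2,\qquad\Delta^3/w\prec K^{-65},\qquad\Delta^4/w\prec K^{-64},\\ (PU\Delta^1)/w\prec K^{-5},\qquad\big(Y^T\hat P(\Delta^1+\Delta^2)\big)_{S\cap G}\prec K^{-40}.\end{gathered} \tag{15}$$

Lemma 4 also gives $\mathbb E\|\Delta/w\|_*\lesssim\tau K$. By Markov's inequality, the following both hold with probability $1-o(1)$:

- $\|\Delta/w\|_*\le\tau K^{3/2}$;
- all six bounds in (15) hold as operator-norm bounds on one subspace of $\mathbb R^\tau$ of codimension at most $\tau/10$.

Suppose that these hold and that all $\gamma_t>K^{-2}$. We derive a contradiction.

*Lower bound.* By Lemma 2, the vectors $y_0,\dots,y_\tau$ are mutually orthogonal, and $\gamma_t=y_t^TJ(\Delta_{t-1}/w)$. Hence

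$$\sum_{t=1}^\tau\frac{\gamma_t}{\|y_t\|}\le\|\Delta/w\|_*\le\tau K^{3/2}.$$

So $\|y_t\|\ge K^{-4}$ for all but $\tau K^{-1/2}$ of these indices.

Consider the vectors $\zeta\in\mathbb R^\tau$ supported on even $t$ with $\|y_{t+1}\|\ge K^{-4}$. They form a subspace of dimension at least $\tau/3$. Since $P^w(\Delta_t/w)=y_{t+1}-y_t$, they satisfy

$$\|P^w((\Delta\zeta)/w)\|\ge K^{-4}\|\zeta\|. \tag{16}$$

Choose a unit vector $\zeta$ lying in both subspaces, and put $f_j=\Delta^j\zeta$.

*Upper bound.* Let $E^2=f_1^TMf_1$, so that $\alpha\|(Yf_1)_O\|\le E$. The vector $f_1$ is supported on $S\cap G$. By (7) and (15),

$$E^2\le K^2\cdot K^{-40}+\alpha K^2E=(\alpha K^2)^2+\alpha K^2E.$$

Thus $E\le2\alpha K^2$. By the definitions of $\Pi$ and $U$,

$$\|f_1-\Pi f_1\|\le E/\sqrt\beta\le2K^{-5},\qquad\|(Uf_1)_O\|\le E/\alpha\le2K^2.$$

The vector $Uf_1-PUf_1$ lies in $\mathcal L$. Subtracting it from $\Delta\zeta$ leaves

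$$PUf_1+(f_1-\Pi f_1)+\big(f_2-(Uf_1)_O\big)+f_3+f_4.$$

Recall that $w=1$ on $I$ and $w\ge K^7$ on $O$. After division by $w$, this vector has norm at most

$$K^{-5}+2K^{-5}+3K^{-5}+K^{-65}+K^{-64}<K^{-4}.$$

This contradicts (16). $\square$

**Lemma 8.** *For every prior, with probability $1-o(1)$ the algorithm in Figure 1 makes at most $T/\sqrt K$ calls and returns $\hat x$ with $D(\hat x)<n/K$. The error term is uniform in the prior and in $v$.*

*Proof.* The sketch costs $O(T/K)$ calls. Condition on (a)–(d), so that the posterior used by the algorithm is the true one. By (4) and (b), the total expected gain is $\lesssim\mathbb E\sum_i\omega_iu_i\le6T$. We count the remaining queries in expectation.

- The column $Pe_i$ is queried with probability at most $\mathbb Eu_i/K$, by the maximal inequality. There are at most $5T/K$ such queries.
- A probe without a window has expected gain at least $K$. There are $\lesssim T/K$ of them, each with $O(\log n)$ queries.
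- By Lemma 7, a probe with a window either has expected gain above $\tau K$ or ends the loop with probability above $1/2$. There are $\lesssim T/(\tau K)+2$ of them, each with $O(\tau)$ queries apart from columns.
- By (6), a basic step that ends with $\gamma>K^4$ gains at least $K^2/4$. Every other basic step outside a window is followed by a probe or ends the loop.

So the expected number of calls is $\lesssim T/K$. The output is a posterior mean at a stopping time with $\gamma\le K^{-2}$, and hence $\mathbb ED(\hat x)\le n/K^2$. Markov's inequality finishes the proof. $\square$

**Lemma 9.** *For large $n$ and each $v$, there is a randomized strategy that makes at most $T/\sqrt K$ calls and, for every subspace $L$, returns $\hat x$ with $D(\hat x)<n/K$ with probability greater than $1/2$.*

*Proof.* The subspaces of $\mathbb R^n$ form a compact space. The answer to (2) is continuous in $(L,H,g)$. The center is continuous in $L$, by uniqueness and (4).

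Fix a prior $\pi$. By Lemma 8, we can fix the random choices to obtain a deterministic strategy with exactly $\lfloor T/\sqrt K\rfloor$ calls that succeeds with probability above $0.9$.

Each call and the output are Borel functions of the earlier answers. Represent positive weights and outputs by their logarithms. By the theorems of Lusin and Tietze, each of these functions agrees with a continuous function outside a set of arbitrarily small probability. We thus obtain a continuous strategy that succeeds with probability above $2/3$.

Its set of successful subspaces is open. So there is a continuous function $f_\pi$, lying between zero and the indicator of this set, with $\int f_\pi\,d\pi>2/3$.

Some finite convex combination of the functions $f_\pi$ exceeds $1/2$ everywhere. Otherwise, the Hahn–Banach theorem would separate their convex hull from the open convex set $\{f:\min f>1/2\}$. The separating functional is positive, so it can be taken to be a probability measure $\pi$. It would satisfy $\int f_\pi\,d\pi\le1/2$, which is false.

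Choosing among the corresponding strategies with these convex weights proves the lemma. $\square$

The prior has now disappeared, and we can prove the main results.

**Theorem 1.** *Let $c=1/60000$. In the model of Section 2 there is a randomized method with the following property. Given $x^0,s^0>0$ with $\max_ix_i^0s_i^0\le4\min_ix_i^0s_i^0$, and $0<\varepsilon\le g_0/2$ where $g_0=(x^0)^Ts^0$, it solves the LO problem (1) for every $L$. Its expected number of calls is*

$$O\big(n^{1/2-c}\log(g_0/\varepsilon)\big).$$

*Proof.* In each phase, apply Lemma 9 and then run Lemma 1 for at most $23\sqrt{n/K}+2$ calls. If the phase has not been completed, try again with fresh randomness. The expected number of attempts is less than 2, and each costs $O(T/\sqrt K)=O(n^{1/2-c})$ calls.

For bounded $n$, use Lemma 1 with the all-ones guess, whose divergence is at most $5n$ by (3).

Start with $\mu=\min_ix_i^0s_i^0$ and halve it after each phase. After $O(\log(g_0/\varepsilon))$ phases the gap is at most $\varepsilon$. $\square$

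**Theorem 2.** *Suppose that the $N$ circular cones have dimension at most $n_{\max}$, that $(x^0,s^0)$ lies on the central path, and that $0<\varepsilon\le g_0/2$. Put $\ell=\log(Ng_0/\varepsilon)$. In the model of Section 2, a randomized method solves (1) for every $L$ with an expected number of calls*

$$O\big((n_{\max}N\ell)^{1/2-c}\,\ell\big).$$

*Proof.* After NT scaling [11, 16] we may assume $x^0=s^0=e$, where $e$ is $(1;0)$ in each block. The required gap becomes $\varepsilon'=N\varepsilon/g_0$. The gap of a feasible pair is $e^Tx+e^Ts-N$. By strong duality, it suffices to minimize $e^Tx$ and $e^Ts$ separately, each within $\varepsilon'/2$. System (2) is symmetric in $L$ and $L^\perp$, so we treat only $x$.

Put $\epsilon_1=\varepsilon'/(4N^2)$. Ben-Tal and Nemirovski [2] proved that, for each block, some polyhedral cone $C$ with

$$\{(x_0;\bar x):x_0\ge(1+\epsilon_1)\|\bar x\|\}\subseteq C\subseteq\{(x_0;\bar x):x_0\ge\|\bar x\|\}$$

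is the projection of a cone defined by $\nu=O(n_{\max}\log(1/\epsilon_1))=O(n_{\max}\ell)$ linear inequalities. Since $C$ is pointed, passing to slacks gives $C=W(V\cap\mathbb R^\nu_+)$ for a subspace $V$ and a linear map $W$.

If a nonzero $z\in V\cap\mathbb R^\nu_+$ has $Wz=0$, the inequalities in its support can be dropped without changing $C$. Inequalities that are always tight can be turned into equations. So we may assume that $V$ contains a positive vector and that $e^TWz>0$ for all nonzero $z\in V\cap\mathbb R_+^\nu$. By repeating inequalities, we make $\nu$ the same for all blocks.

Let $z^*$ minimize $e^TWz-(2\nu)^{-1}\sum_i\log z_i$ over the positive vectors of $V$. Then

$$e^TWz=\sum_i\frac{z_i}{2\nu z_i^*}\quad(z\in V),\qquad\text{so}\qquad e^TWz^*=\tfrac12. \tag{17}$$

Let $W'$ be $W$ followed by the reflection $(x_0;\bar x)\mapsto(x_0;-\bar x)$. Represent the block as $Wz+W'z'$ with $z,z'\in V\cap\mathbb R_+^\nu$. The resulting cone satisfies the same inclusions as $C$, and $z=z'=z^*$ represents $e$.

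Doing this in every block and imposing $x\in e+L$ gives an LO problem with $2\nu N$ variables and objective $e^Tx$. By (17), it has a known strictly feasible pair whose products all equal $1/(2\nu)$.

A call for this problem minimizes a positive definite diagonal quadratic over its null space. Minimizing first over the lifted variables of each block leaves a positive definite block-diagonal quadratic over $L$. Hence one call to (2) simulates it.

Let $x^*$ be optimal for the original problem. Since $e^Tx^*\le N$, the point $(1-t)x^*+te$ with $t=\epsilon_1N$ lies in all the approximating cones. So the LO optimum exceeds the true one by at most $tN=\varepsilon'/4$.

The initial LO gap is $N$. Applying Theorem 1 with accuracy $\varepsilon'/4$ gives the stated bound. $\square$

## 5. Conclusion

Transformations of the centering equation such as those in [5, 11] reproduce the square-root bound. We have shown that this bound is not a limit on the information that Newton systems provide. With randomization and unrestricted auxiliary computation, polynomially fewer systems suffice for LO from a well-centered start. The same holds for circular cones of bounded dimension, from a central start and at polynomial accuracy.

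The value of $c$ is very small, and we do not know the optimal exponent. We also do not know whether a polynomial saving is possible when the work between calls must be efficient. For circular cones, our proof does not cover methods restricted to NT weights, and it gives no saving that is independent of the dimensions of the cones.
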